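# Optimal Alignment of Temporal $\mathcal{ALC}$ Knowledge Bases: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal knowledge base (TKB) with faulty data may fail to entail a query that describes the actual situation. TKB Alignment asks for the cheapest edit of the data after which the query is entailed. Fernández Gil, Patrizi, Perelli and Turhan gave a triply exponential algorithm for $\mathcal{ALC}$ and conjunctive queries with LTL operators, without rigid symbols. We give a short proof of their theorem, which also lowers the bound to doubly exponential time. It applies to unit costs and, more generally, to positive rational costs that do not distinguish between fresh individual names. The proof restricts the edited ABoxes to one fixed finite set, and then finds a shortest path in a subset construction.

## 1 Introduction

In ontology-based situation recognition, the history of a system is recorded as a sequence of ABoxes, and a TBox supplies background knowledge. Together they form a temporal knowledge base (TKB). A situation is described by a temporal conjunctive query (TCQ), and it is recognized when the TKB entails that query [2].

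Recorded data can be wrong or incomplete. Repairs deal with the first defect by removing assertions [4], and abduction deals with the second by adding them [8]. For propositional observations, trace alignment allows both kinds of change and looks for the cheapest way to satisfy a temporal formula [5]. Fernández Gil, Patrizi, Perelli and Turhan [6, 7] carried this task over to TKBs under the name *TKB Alignment*. Their main theorem states that it is solvable in triply exponential time for $\mathcal{ALC}$.

Their proof is the only one we know of. It turns the query into a deterministic parity automaton, and from this builds a finite automaton that reads abstract descriptions of edits. Each description is then realized by solving an atemporal problem, *KB Alignment*. That step in turn needs an extension of query emptiness [1] to Boolean combinations of queries with individual names.

We work in the same setting: $\mathcal{ALC}$, future LTL operators and no rigid symbols. Edit costs may be unit costs, or any positive rationals that treat fresh individual names alike. We show that doubly exponential time suffices, whether or not the aligned TKB is required to be consistent.

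The main observation is that every ABox of a solution can be made small *without knowing what it has to entail*. Merging fresh individuals that look alike in some model preserves consistency, loses no consequence relevant to the query, and does not raise the cost. The small ABoxes thus form a finite alphabet, which an automaton can read directly. Abstract edits, the KB Alignment subroutine and query emptiness are then unnecessary. So are parity automata: it is enough to track the reachable states of a nondeterministic Büchi automaton, and this saves one exponential.

The individual techniques are known. The merging is a filtration argument, which Koopmann [8, Theorem 2], following [1], used to bound the size of abductive hypotheses. The separation of temporal from atemporal reasoning comes from [2]. The subset construction is the one Kupferman and Vardi use for good and bad prefixes [9], and Baader and Lippmann use it for monitors that read ABoxes [3]. Shortest paths are used in [6] as well, and computing the edit distance to a regular language in this way goes back to Wagner [11]. Our contribution is to combine these into a direct proof.

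Beyond elementary graph algorithms, we use only Facts 1 and 2 below, on which [6] also relies. All other statements are proved in the Appendix.

## 2 Preliminaries

### 2.1 Description Logic Knowledge Bases

Let $\mathsf{N_C},\mathsf{N_R},\mathsf{N_I}$ be countably infinite sets of concept, role and individual names. The $\mathcal{ALC}$ *concepts* are given by
$$C::=A\mid\top\mid\neg C\mid C\sqcup C\mid\exists r.C\qquad(A\in\mathsf{N_C},\ r\in\mathsf{N_R}).$$
An *interpretation* $\mathcal I$ is a first-order structure for these names, with a nonempty domain $\Delta^{\mathcal I}$. It reads $\top,\neg,\sqcup$ as the domain, complement and union. The set $(\exists r.C)^{\mathcal I}$ consists of the elements with an $r^{\mathcal I}$-successor in $C^{\mathcal I}$.

A *TBox* $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$, each requiring $C^{\mathcal I}\subseteq D^{\mathcal I}$. An *ABox* $\mathcal A$ is a finite set of *assertions*, that is, ground atoms $A(a)$ or $r(a,b)$. The *knowledge base* (KB) $(\mathcal T,\mathcal A)$ is *consistent* if it has a *model*, an interpretation satisfying both components.

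### 2.2 Conjunctive Queries

A *Boolean conjunctive query* (BCQ) is the existential closure of a conjunction of atoms $A(z)$ and $r(z,z')$, whose arguments are variables or individual names.

**Fact 1** ([2]). *Given an $\mathcal{ALC}$ KB and a conjunction of BCQs and negated BCQs, one can decide in exponential time whether some model of the KB satisfies the conjunction.*

Like [6], we do not assume that distinct names denote distinct elements. The proof of Lemma 1 shows that this choice affects neither Fact 1 nor our results.

### 2.3 Propositional Linear Temporal Logic

LTL formulas are built from propositions with $\neg$, $\vee$, $\mathbf X$ (next) and $\mathbf U$ (until). They are evaluated as usual at the first position of an infinite word whose letters are sets of propositions.

A *nondeterministic Büchi automaton* has a finite set $Q$ of states, initial states $Q_0\subseteq Q$, a set $\delta(q,\Phi)\subseteq Q$ of successors for each state $q$ and letter $\Phi$, and a set of accepting states. A run is accepting if it visits accepting states infinitely often.

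**Fact 2** ([10]). *Given an LTL formula, one can construct in exponential time a nondeterministic Büchi automaton that accepts exactly the words satisfying the formula.*

### 2.4 Entailment of Temporal Conjunctive Queries

A *TKB* is a pair $(\mathcal T,\Lambda)$ of a TBox and a finite, possibly empty, sequence $\Lambda=\mathcal A_0\cdots\mathcal A_\ell$ of ABoxes. Its *models* are the infinite sequences $\mathcal I_0\mathcal I_1\cdots$ of models of $\mathcal T$ that share one domain and satisfy $\mathcal I_i\models\mathcal A_i$ for $i\le\ell$. It is *consistent* if it has a model.

A *TCQ* $\varphi$ is an LTL formula whose propositions are BCQs. The *type* $\mathrm{tp}(\mathcal I)$ of an interpretation is the set of BCQs of $\varphi$ that hold in $\mathcal I$. The sequence $\mathcal I_0\mathcal I_1\cdots$ *satisfies* $\varphi$ if its *type word* $\mathrm{tp}(\mathcal I_0)\,\mathrm{tp}(\mathcal I_1)\cdots$ does. Unfolding the semantics of LTL gives the usual inductive definition. We write $(\mathcal T,\Lambda)\models\varphi$ if all models of the TKB satisfy $\varphi$.

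## 3 The TKB Alignment Problem

We recall the problem from [6]. Fix a TKB $(\mathcal T,\Lambda)$ with $\Lambda=\mathcal A_0\cdots\mathcal A_\ell$, and a TCQ $\varphi$.

The operations $\mathrm{ins}(\alpha)$ and $\mathrm{rem}(\alpha)$ insert and remove an assertion $\alpha$, and a function $c$ gives each operation a positive cost. An *ABox-modification* $\mu$ is a finite sequence of operations, and $c(\mu)$ is their total cost. Turning $\mathcal A$ into $\mathcal B$ costs at least
$$d(\mathcal A,\mathcal B)=\sum_{\alpha\in\mathcal A\setminus\mathcal B}c(\mathrm{rem}(\alpha))+\sum_{\alpha\in\mathcal B\setminus\mathcal A}c(\mathrm{ins}(\alpha)).$$
This cost is attained by the modification $\mu_{\mathcal A,\mathcal B}$ that performs just these operations.

A *TKB-modification* $\eta$ is a finite sequence of steps, which consume $\Lambda$ from left to right and output a new sequence $\eta(\Lambda)$:

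- $\mathrm{del}$ consumes the next ABox $\mathcal A_i$ and outputs nothing, at cost $1+d(\mathcal A_i,\emptyset)$;
- $(\mathrm{fix},\mu)$ consumes the next ABox $\mathcal A_i$ and outputs $\mu(\mathcal A_i)$, at cost $c(\mu)$;
- $(\mathrm{add},\mu)$ consumes nothing and outputs $\mu(\emptyset)$, at cost $1+c(\mu)$.

The cost of $\eta$ is the sum over its steps. A del or fix step with nothing left to consume is ignored, and ABoxes left over at the end are copied to the output. By dropping ignored steps and appending empty fix steps, we may assume that $\eta$ has exactly $\ell+1$ del and fix steps.

**Definition 1** (TKB Alignment). A *solution* is a TKB-modification $\eta$ with $(\mathcal T,\eta(\Lambda))\models\varphi$. *TKB Alignment* is the task of computing a solution of least cost, or reporting that there is no solution. In the *consistent variant*, a solution must also make $(\mathcal T,\eta(\Lambda))$ consistent.

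We treat both variants because the definition in [6] does not mention consistency, whereas the construction there enforces it.

To speak of running time, we must say how $c$ is given. The input includes a finite set $\Sigma$ of concept and role names and a finite set $N$ of individual names, which between them contain all names in $\mathcal T$, $\Lambda$ and $\varphi$. Individuals outside $N$ are *fresh*. We assume that costs are *uniform*: replacing an occurrence of a fresh individual by another fresh individual does not change the cost of an operation. The costs of operations over $\Sigma$ then form a finite table, given in the input as rationals in binary. Solutions may still use arbitrary names.

Uniform costs include the unit costs adopted in [6, Section 5]. Some condition of this kind is needed. If $a_1,a_2,\dots$ are distinct names and $\mathrm{ins}(A(a_k))$ costs $1/k$, there is no cheapest way to make the empty KB entail $\exists x.A(x)$. Remark 1 in the Appendix shows that invariance under permutations of the fresh names is already enough.

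### 3.1 Solving TKB Alignment

An ABox $\mathcal B$ affects entailment only through its set of types
$$\mathrm{Tp}(\mathcal B)=\{\mathrm{tp}(\mathcal I)\mid\mathcal I\models(\mathcal T,\mathcal B)\},$$
because the types at different time points can be chosen independently.

**Lemma 1.** *For every sequence $\Lambda'=\mathcal B_0\cdots\mathcal B_{k-1}$ of ABoxes, the type words of the models of $(\mathcal T,\Lambda')$ are exactly the words in*
$$W(\Lambda')=\mathrm{Tp}(\mathcal B_0)\cdots\mathrm{Tp}(\mathcal B_{k-1})\,\mathrm{Tp}(\emptyset)^\omega .$$

Entailment can therefore be tested by reading one ABox at a time. Apply Fact 2 to $\neg\varphi$, obtaining an automaton $\mathfrak N$ with states $Q$, initial states $Q_0$ and transitions $\delta$. For $Z\subseteq Q$, put
$$Z\cdot\mathcal B=\bigcup\{\delta(q,\Phi)\mid q\in Z,\ \Phi\in\mathrm{Tp}(\mathcal B)\},$$
and extend this to sequences of ABoxes from left to right. Let $\mathrm{Bad}$ be the set of states from which $\mathfrak N$ accepts some word in $\mathrm{Tp}(\emptyset)^\omega$.

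**Lemma 2.** *For every finite sequence $\Lambda'$ of ABoxes, $(\mathcal T,\Lambda')\models\varphi$ iff $(Q_0\cdot\Lambda')\cap\mathrm{Bad}=\emptyset$.*

It remains to restrict the ABoxes to a finite set. Let $\mathrm{Cl}$ consist of the concept names in $\Sigma$ and all subconcepts occurring in $\mathcal T$. Fix a *pool* of distinct fresh individuals $b_t$, one for each $t\subseteq\mathrm{Cl}$. An ABox is *small* if it uses only names from $\Sigma$, from $N$ and from the pool.

**Lemma 3.** *Let costs be uniform, and let $\mathcal A$ be an ABox that uses only names from $\Sigma$ and $N$. For every ABox $\mathcal B$ there is a small ABox $\mathcal B'$ such that:*

- *(a) $d(\mathcal A,\mathcal B')\le d(\mathcal A,\mathcal B)$;*
- *(b) $\mathrm{Tp}(\mathcal B')\subseteq\mathrm{Tp}(\mathcal B)$;*
- *(c) if $(\mathcal T,\mathcal B)$ is consistent, then so is $(\mathcal T,\mathcal B')$.*

Fewer types mean fewer potential counterexamples to $\varphi$, so $\mathcal B'$ can take the place of $\mathcal B$ in a solution. This reduces the problem to a search in a finite graph.

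**Definition 2** (Alignment graph). The graph $G$ has the nodes $(i,Z)$ with $0\le i\le\ell+1$ and $Z\subseteq Q$. The following edges leave $(i,Z)$:

| Label | End node | Weight | Condition |
|---|---|---|---|
| $\mathrm{del}$ | $(i+1,\ Z)$ | $1+d(\mathcal A_i,\emptyset)$ | $i\le\ell$ |
| $(\mathrm{fix},\mu_{\mathcal A_i,\mathcal B})$ | $(i+1,\ Z\cdot\mathcal B)$ | $d(\mathcal A_i,\mathcal B)$ | $i\le\ell$ |
| $(\mathrm{add},\mu_{\emptyset,\mathcal B})$ | $(i,\ Z\cdot\mathcal B)$ | $1+d(\emptyset,\mathcal B)$ | none |

Here $\mathcal B$ ranges over all small ABoxes or, in the consistent variant, over those with $\mathrm{Tp}(\mathcal B)\ne\emptyset$. The *source* is $(0,Q_0)$. The *targets* are the nodes $(\ell+1,Z)$ with $Z\cap\mathrm{Bad}=\emptyset$.

The algorithm returns the labels along a shortest path from the source to a target. There are doubly exponentially many sets $Z$ and small ABoxes $\mathcal B$, which leads to the main result.

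**Theorem 1.** *For $\mathcal{ALC}$ TKBs and uniform costs, TKB Alignment and its consistent variant are solvable in doubly exponential time, and hence within the triply exponential bound of [6].*

## 4 The KB-Alignment Problem

The atemporal problem of [6] plays no part in our proof of Theorem 1, but it is settled by the same lemma.

**Definition 3** (KB Alignment). Given a KB $(\mathcal T,\mathcal A)$ and a Boolean combination $\varphi$ of BCQs, compute a cheapest ABox-modification $\mu$ such that $(\mathcal T,\mu(\mathcal A))$ is consistent and all its models satisfy $\varphi$, or report that no modification achieves this.

### 4.1 Solving KB-Alignment

By Lemma 3, it suffices to try every small ABox. This recovers the bound given in [6].

**Theorem 2.** *For $\mathcal{ALC}$ KBs and uniform costs, KB Alignment is solvable in doubly exponential time.*

## 5 Discussion and Future Work

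For $\mathcal{ALC}$ and uniform costs, TKB Alignment amounts to computing the edit distance to a regular language whose letters are the small ABoxes. Both the alphabet and the automaton have doubly exponential size. We have proved no lower bound, and we leave open the exact complexity of deciding whether a solution of a given cost exists.

Two features of the setting are essential to the argument. Lemma 1 needs the absence of rigid concept and role names, which would link different time points. Lemma 3 needs the absence of counting in the TBox, since merging individuals can violate number restrictions. Extensions in either direction would require further ideas.

## A Proofs

### A.1 Proofs from Section 3

**Proof of Lemma 1.** The type word of a model lies in $W(\Lambda')$ by definition. Conversely, let $\Phi_0\Phi_1\cdots\in W(\Lambda')$, and put $\mathcal B_i=\emptyset$ for $i\ge k$. For each $i$, choose a model $\mathcal I_i$ of $(\mathcal T,\mathcal B_i)$ of type $\Phi_i$. We only have to move these models to a common domain.

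Let $\Delta=\mathsf{N_I}\times\prod_j\Delta^{\mathcal I_j}$, and let $\pi_i$ be the projection onto $\Delta^{\mathcal I_i}$. Define $\mathcal J_i$ on $\Delta$ by interpreting each individual $a$ as $(a,a^{\mathcal I_0},a^{\mathcal I_1},\dots)$, and each concept or role name as the $\pi_i$-preimage of its extension in $\mathcal I_i$.

A first-order formula without equality holds of a tuple in $\mathcal J_i$ iff it holds of the $\pi_i$-image of that tuple in $\mathcal I_i$. This is true of atoms by construction, and it passes through connectives and, since $\pi_i$ is onto, through quantifiers. Inclusions, assertions and BCQs are all expressible without equality. So $\mathcal J_0\mathcal J_1\cdots$ is a model of $(\mathcal T,\Lambda')$ with type word $\Phi_0\Phi_1\cdots$. Moreover, distinct names denote distinct elements in it. ∎

**Proof of Lemma 2.** By Lemma 1, entailment fails iff $\mathfrak N$ accepts a word $uv$ with $u\in\mathrm{Tp}(\mathcal B_0)\cdots\mathrm{Tp}(\mathcal B_{k-1})$ and $v\in\mathrm{Tp}(\emptyset)^\omega$. This happens iff some state is reachable from $Q_0$ on such a $u$ and has an accepting run on such a $v$. The states with the first property form $Q_0\cdot\Lambda'$, and those with the second form $\mathrm{Bad}$. ∎

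**Proof of Lemma 3.** Let $\mathcal I$ be a model of $(\mathcal T,\mathcal B)$ if there is one, and any interpretation otherwise. For $x\in\Delta^{\mathcal I}$, write $[x]=\{C\in\mathrm{Cl}\mid x\in C^{\mathcal I}\}$. Define
$$h(a)=\begin{cases}a&\text{if }a\in N,\\ b_{[a^{\mathcal I}]}&\text{if $a$ is fresh,}\end{cases}$$
and apply $h$ to an assertion by applying it to the arguments. Then
$$\mathcal B'=\{h(\alpha)\mid\alpha\in\mathcal B,\ \text{the concept or role name of $\alpha$ is in }\Sigma\}$$
is small.

(a) The assertions of $\mathcal A$ are over $\Sigma$ and are fixed by $h$. Hence $\mathcal A\setminus\mathcal B'\subseteq\mathcal A\setminus\mathcal B$ and $\mathcal B'\setminus\mathcal A\subseteq h(\mathcal B\setminus\mathcal A)$. By uniformity, inserting $h(\alpha)$ costs the same as inserting $\alpha$. So neither sum in the definition of $d$ increases.

(b) Let $\mathcal J\models(\mathcal T,\mathcal B')$. Change $\mathcal J$ by interpreting each individual $a$ as $h(a)^{\mathcal J}$, and each concept or role name outside $\Sigma$ as the full unary or binary relation. An assertion $\alpha\in\mathcal B$ over $\Sigma$ now holds because $\mathcal J\models h(\alpha)$, and the other assertions of $\mathcal B$ hold trivially. Nothing has changed on $\Sigma$ and $N$. The result is therefore a model of $(\mathcal T,\mathcal B)$ of type $\mathrm{tp}(\mathcal J)$.

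(c) Here $\mathcal I\models(\mathcal T,\mathcal B)$. Define $\mathcal F$ on the domain $\{[x]\mid x\in\Delta^{\mathcal I}\}$ by
$$A^{\mathcal F}=\{[x]\mid x\in A^{\mathcal I}\},\qquad r^{\mathcal F}=\{([x],[y])\mid(x,y)\in r^{\mathcal I}\}.$$
Put $a^{\mathcal F}=[a^{\mathcal I}]$ for $a\in N$ and $b_t^{\mathcal F}=t$ for $t$ in the domain, and interpret the remaining individuals arbitrarily. Then $h(a)^{\mathcal F}=[a^{\mathcal I}]$ for every $a$, so $\mathcal F\models\mathcal B'$.

To obtain $\mathcal F\models\mathcal T$, it suffices to show that, for all $C\in\mathrm{Cl}$ and all $x$,
$$[x]\in C^{\mathcal F}\iff x\in C^{\mathcal I}.$$
We use induction on $C$. For concept names, the claim follows from the definition of $[x]$. The cases $\top,\neg,\sqcup$ are immediate. Let $C=\exists r.D$. If $y$ witnesses $x\in C^{\mathcal I}$, then $[y]$ witnesses $[x]\in C^{\mathcal F}$. Conversely, if $[x]\in C^{\mathcal F}$, there is a pair $(x',y)\in r^{\mathcal I}$ with $[x']=[x]$ and $[y]\in D^{\mathcal F}$. By induction $y\in D^{\mathcal I}$, so $C\in[x']=[x]$, that is, $x\in C^{\mathcal I}$. ∎

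**Proof of Theorem 1.** In the consistent variant, first test whether $\mathrm{Tp}(\emptyset)=\emptyset$. If so, there is no solution. If not, Lemma 1 shows that $(\mathcal T,\Lambda')$ is consistent iff $\mathrm{Tp}(\mathcal B)\neq\emptyset$ for every $\mathcal B$ in $\Lambda'$.

*From paths to solutions.* The labels of a path from the source to a node $(\ell+1,Z)$ form a TKB-modification $\eta$. By construction, the cost of $\eta$ is the weight of the path, and $Z=Q_0\cdot\eta(\Lambda)$. In the consistent variant, $(\mathcal T,\eta(\Lambda))$ is also consistent. By Lemma 2, $\eta$ is a solution iff the path ends in a target.

*From solutions to paths.* Let $\eta$ be any solution. Each of its fix and add steps turns some $\mathcal A\in\{\mathcal A_0,\dots,\mathcal A_\ell,\emptyset\}$ into some $\mathcal B$. Replace the ABox-modification in each such step by $\mu_{\mathcal A,\mathcal B'}$, with $\mathcal B'$ from Lemma 3, and call the result $\eta'$. By (a), $\eta'$ costs no more than $\eta$. By (b), $W(\eta'(\Lambda))\subseteq W(\eta(\Lambda))$, so $\varphi$ is still entailed by Lemma 1. By (c), consistency is preserved. Thus $\eta'$ is a solution, and it labels a path from the source to some node $(\ell+1,Z)$. By the previous paragraph, this node is a target.

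Hence a solution exists iff a target is reachable, and a shortest path to the set of targets gives a solution of least cost.

*Running time.* The pool has exponential size, so only exponentially many assertions can occur in small ABoxes. There are thus doubly exponentially many small ABoxes, each of at most exponential size.

To decide whether $\Phi\in\mathrm{Tp}(\mathcal B)$, apply Fact 1 to $(\mathcal T,\mathcal B)$ and the conjunction of the BCQs in $\Phi$ with the negations of the other BCQs of $\varphi$. Doing this for all $\Phi$ and all small $\mathcal B$ takes doubly exponential time. To find $\mathrm{Bad}$, delete the transitions of $\mathfrak N$ whose letters are not in $\mathrm{Tp}(\emptyset)$, and collect the states that can reach a cycle through an accepting state.

Since $Q$ has exponential size, $G$ can be built in doubly exponential time. Its weights are nonnegative rationals with a common denominator, the product of the denominators in the cost table. Dijkstra's algorithm then finds a shortest path in time polynomial in the size of $G$. ∎

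### A.2 Proofs from Section 4

**Proof of Theorem 2.** The KB $(\mathcal T,\mathcal B)$ meets the requirements of Definition 3 iff $\mathrm{Tp}(\mathcal B)$ is nonempty and each of its members satisfies $\varphi$ as a propositional assignment. By Lemma 3, this property passes from $\mathcal B$ to a small $\mathcal B'$ with $d(\mathcal A,\mathcal B')\le d(\mathcal A,\mathcal B)$.

Compute the type sets of all small ABoxes as above, in doubly exponential time. Among the small $\mathcal B$ with the property, choose one that minimizes $d(\mathcal A,\mathcal B)$ and return $\mu_{\mathcal A,\mathcal B}$. If there is none, there is no solution. ∎

**Remark 1** (A weaker condition on costs). Both theorems remain true if costs are only invariant under permutations of the fresh names, so that the table may price $r(b,b)$ and $r(b,b')$ differently.

In the proof of Lemma 3, only (a) can then fail. Let $m$ be the number of assertions that can occur in small ABoxes, and let $\rho$ be the ratio of the largest to the smallest table entry. Both are at most exponential. If (a) fails, inserting $\mathcal B\setminus\mathcal A$ is cheaper than inserting $\mathcal B'\setminus\mathcal A$. So $\mathcal B\setminus\mathcal A$ has fewer than $\rho m$ assertions over $\Sigma$, and these mention fewer than $2\rho m$ fresh individuals.

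Enlarge the pool in advance by $\lceil2\rho m\rceil$ names, and in this case let $h$ map those individuals injectively to the new names. Then (a) and (b) hold as before, and (c) holds because $\mathcal B'$ is a renamed subset of $\mathcal B$. The pool is still of exponential size, so the time bounds are unchanged.
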